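# Optimal Aggregate Tracking Over Dynamic Hidden Web Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregates over a database behind a top-$k$ search form can be estimated by random drill downs. Liu, Thirumuruganathan, Zhang and Das argued that, after random deletions, reissuing old drill downs improves on the variance of restarting by a factor proportional to the drill-down depth. We prove a stronger guarantee, for arbitrary deletions and a hard budget of $G$ queries per round.

Suppose the database starts with $n$ tuples, one drill down has variance $\sigma^2$, and at most $\delta n$ tuples are deleted per round. Our COUNT estimator is unbiased, and its variance in round $T$ is
$$O\!\left(\frac{\sigma^2}{GT}+\frac{\delta n^2\log^2T}{G}\right).$$
The first term gains the depth factor and a further factor $T$. The second does not depend on the skew of the data. We prove a matching lower bound for all algorithms, and extend the upper bound to SUM. We also determine the optimal error when insertions are allowed, or when the reissuing schedule ignores the answers. In both cases it can be larger by a factor of order $1/\delta$.

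## 1 Introduction

This paper determines how much the answers collected in earlier rounds can help in counting the tuples of a changing hidden database.

**Hidden Web Databases:** A hidden database answers conjunctive search queries, shows at most $k$ matches for each, and accepts at most $G$ queries per round. A *drill down* [2] adds random predicates until all matches fit in the answer, and then scales the answer up. RESTART-ESTIMATOR performs new drill downs in every round. REISSUE-ESTIMATOR, due to Liu et al. [1], updates old ones.

**Problem Motivations:** Let $c_S$ and $\sigma^2$ be the expected cost and the variance of a drill down over the old database. In the accounting of [1], restarting has squared standard error $s_S^2=c_S\sigma^2/G$. The main theorem of [1] (Theorem 3.2) concerns the removal of a random $\delta$ fraction of the $n$ tuples. Its proof asserts that the standard error $s_I$ of reissuing satisfies
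$$s_I^2\le(1-\delta)^2\left(\frac{2}{c_S}+\delta^{k+1}\right)s_S^2. \tag{1}$$
The statement of that theorem then replaces $c_S$ by $\log(n/k)/\log U$, where $U$ is the largest domain size.

**Challenges:** Three issues stand between (1) and an optimal guarantee.

- Inequality (1) fails without an additive term (§2.3), so the right term has to be identified.
- It covers only random deletions, and does not charge for creating the drill downs that are reissued.
- Its gain does not grow with time. The variance stays of order $\sigma^2/G$, and on skewed data $\sigma$ can be far larger than $n$.

**Outline of Technical Results:** Our first algorithm, RELAY-ESTIMATOR, starts each drill down three levels above the level where the previous one stopped. For COUNT(\*), this costs four queries per drill down, amortized, and at most doubles the variance. The depth gain in (1) is therefore available without any assumption on how the database changes.

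Our second algorithm, RESAMPLE-ESTIMATOR, accumulates drill downs over the rounds. It reissues them with probability proportional to their contribution, at several time lags. Our main result, Theorem 4.2, shows that under arbitrary deletions its standard error for COUNT(\*) in round $T\ge2$ satisfies
$$s_T^2=O\!\left(\frac{s_S^2}{c_S\,T}+\frac{\delta n^2\log^2T}{G}\right). \tag{2}$$
Every query is charged to the budget, and the algorithm need not know $n$, $\sigma$, $\delta$ or $T$. For example, if $\sigma\ge n\log(1/\delta)$, then after $1/\delta$ rounds we get $s_T=O(\sqrt{\delta/c_S})\,s_S$. The corresponding factor in (1) is about $\sqrt{2/c_S}$.

Our contributions are the following.

- We obtain the depth gain for COUNT(\*) on every database, with no history (Theorem 3.1).
- We give a corrected form of (1) whose coefficient of $s_S^2$ can be made arbitrarily small (Theorem 4.1). We then prove (2), with an extension to SUM (Theorem 4.2).
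- We show that both terms of (2) are necessary, even for biased algorithms that issue arbitrary adaptive queries (Theorem 5.3).
- We find the optimal error under insertions, and show that schedules fixed in advance incur that larger error even under deletions (Theorem 5.4).

**Paper Organization:** §2 sets up the model. §3 and §4 develop the two estimators, and §5 proves the lower bounds. §6 reviews related work, and §7 concludes.

## 2 Preliminaries

### 2.1 Model of Dynamic Hidden Databases

**Database and Interface:** A database is a set of tuples over attributes $A_1,\dots,A_m$, with finite domains $U_i$ of size at least 2. A query fixes the values of some attributes. If more than $k$ tuples match, the query *overflows*: the interface reports this and returns the first $k$ matches in a fixed ranking. Otherwise it returns all matches.

**Rounds:** The database in round $t$ is $D_t$. The sequence $D_1,D_2,\dots$ is chosen independently of the algorithm's random choices. An algorithm may issue at most $G$ queries in each round.

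**Drill Downs:** The query tree has the unrestricted query at level 0, and a node at level $\ell$ fixes $A_1,\dots,A_\ell$. Level $\ell$ has $N_\ell=\prod_{i\le\ell}|U_i|$ nodes. Let $q_0,\dots,q_m$ be a uniformly random path from the root to a leaf, and let $\tau$ be its first level that does not overflow. No deeper node of the path overflows. An ordinary drill down issues $q_0,\dots,q_\tau$, so $c_S=1+E\tau$.

### 2.2 Objectives of Aggregate Tracking

We estimate $Q(D)=\sum_{x\in D}f(x)$ for a fixed function $f\ge0$. Selection conditions are absorbed into $f$, and COUNT(\*) is the case $f\equiv1$. A signed SUM is the difference of two such aggregates. Error is measured by the mean squared error (MSE), which for an unbiased estimator is the squared standard error.

Along the random path, the process
$$Y_\ell=N_\ell\,Q(D\cap q_\ell)$$
is a martingale starting at $Q(D)$, and $\tau$ is a stopping time. An ordinary drill down outputs $Y_\tau$, and we put $\sigma^2(D)=\operatorname{Var}Y_\tau$. By optional stopping, the value of $Y$ at any stopping time is unbiased for $Q(D)$.

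**Lemma 2.1.** *If $D'\subseteq D$, then $\sigma^2(D')+Q(D')^2\le\sigma^2(D)+Q(D)^2$.*

*Proof.* Let primes refer to $D'$. We have $\tau'\le\tau$ and $0\le Y'_\ell\le Y_\ell$. Since $(Y'_\ell)^2$ is a submartingale, $E(Y'_{\tau'})^2\le E(Y'_\tau)^2\le EY_\tau^2$. ∎

### 2.3 Motivating Examples

Both examples use COUNT(\*) and $k=1$.

**Example 1 (Balanced data):** Let $D=\{0,1\}^m$ with $m\ge2$. Every drill down outputs $n$, so $s_S=0$. After one deletion, some drill downs still output $n$, while the true count is $n-1$. Hence $s_I>0$, and (1) needs an additive term.

**Example 2 (Skewed data):** Let $D=\{0\}^d\times\{0,1\}^d$, so $n=2^d$. Then $\sigma^2=(n-1)n^2$ and
$$c_S=1+\sum_{\ell<d}2^{-\ell}+d2^{-d}<4.$$
Thus $\log(n/k)/\log U$ is not a lower bound on $c_S$, and we state our comparisons in terms of $c_S$ itself. Moreover, all but a $1/n$ fraction of the drill downs end at empty nodes. Reissuing those reveals nothing about deletions.

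## 3 RELAY-ESTIMATOR

In this section we reduce the cost of creating a drill down within one round. The aggregate is COUNT(\*) over a database of size $n\ge1$.

### 3.1 Key Idea: Reusing the Level

Most queries of a deep drill down serve only to find the level at which to stop. RELAY-ESTIMATOR passes this information from each drill down to the next, while drawing every path afresh.

The $i$-th drill down starts at level $\ell_i$ of its path, with $\ell_1=0$, and descends while the current node overflows. It stops at level $\lambda_i=\max(\ell_i,\tau_i)$ and outputs $X_i=Y_{\lambda_i}$. The next start level is $\ell_{i+1}=\max(0,\lambda_i-3)$.

Starting too deep increases the variance. However, a start that is much too deep can only follow a drill down that passed through an unusually dense node, and $\sigma^2$ bounds the probability of that event.

### 3.2 Theoretical Analysis

**Theorem 3.1.** *On every database, $b$ relayed drill downs issue at most $4b+m$ queries. Their outputs are unbiased and uncorrelated, and each has variance at most $2\sigma^2$. In particular, for $G\ge m+4$, averaging $b=\lfloor(G-m)/4\rfloor$ of them gives variance at most*
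$$\frac{8\sigma^2}{G-m-3}=\frac{8}{c_S}\cdot\frac{G}{G-m-3}\cdot s_S^2 .$$

*Proof.* Drill down $i$ costs $\lambda_i-\ell_i+1\le\ell_{i+1}-\ell_i+4$ queries. The sum telescopes to at most $4b+m$.

Condition on the earlier drill downs, which fixes $\ell_i=\ell$. Since $\max(\ell,\tau)$ is a stopping time, $X_i$ has conditional mean $n$. Hence the outputs are unbiased and uncorrelated. By orthogonality of martingale increments, the conditional variance is $\sigma^2+e(\ell)$, where
$$e(\ell)=E\big[(Y_\ell-Y_\tau)^2;\ \tau<\ell\big],\qquad e(0)=0.$$
It remains to show that $E\,e(\ell_i)\le\sigma^2$.

Put $a=kN_\ell$. On the event $\tau<\ell$ we have $0\le Y_\ell\le a$ and $Y_\tau\le a/2$. Given the path down to level $\tau$, the variance of $Y_\ell$ is then at most $Y_\tau(a-Y_\tau)\le\min(aY_\tau,a^2/4)$. This gives two bounds.

- For every $\ell$, we have $e(\ell)\le an$.
- If $a\le n/2$, then $\tau<\ell$ forces $Y_\tau\le n/4$. By Chebyshev's inequality, $e(\ell)\le\frac{n^2}{16}\cdot\frac{16\sigma^2}{9n^2}=\sigma^2/9$.

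Next, let $Y_j^*=\max_{\ell\le\tau_j}Y_\ell$ along the $j$-th path. Unrolling the recursion $\ell_{i+1}=\max(0,\ell_i-3,\tau_i-3)$ shows that, if $\ell_i>0$, then $\ell_i=\tau_{i-d}-3d$ for some $1\le d<i$. The node at level $\tau_{i-d}-1$ of path $i-d$ overflows, so
$$Y^*_{i-d}>kN_{\tau_{i-d}-1}\ge2^{3d-1}kN_{\ell_i}.$$
If also $kN_{\ell_i}>n/2$, then $Y^*_{i-d}>2n$. In all cases, therefore,
$$e(\ell_i)\le\frac{\sigma^2}{9}+n\sum_{d=1}^{i-1}2\cdot8^{-d}\,Y^*_{i-d}\,\mathbf 1[Y^*_{i-d}>2n].$$

The maximal inequality for martingales gives $\Pr(Y^*>y)\le\sigma^2/(y-n)^2$ for $y>n$. Hence
$$E[Y^*;\,Y^*>2n]\le2n\cdot\frac{\sigma^2}{n^2}+\int_{2n}^\infty\frac{\sigma^2\,dy}{(y-n)^2}=\frac{3\sigma^2}{n}.$$
We conclude that $E\,e(\ell_i)\le(\frac19+\frac67)\sigma^2\le\sigma^2$. ∎

### 3.3 Algorithm RELAY-ESTIMATOR

> **Algorithm 1: RELAY-ESTIMATOR**
> 1. Set $\ell=0$.
> 2. For $i=1,\dots,b$:
>    - Draw a new random path, and increase $\ell$ while its node $q_\ell$ overflows.
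>    - Store $q_\ell$ and $X_i=N_\ell\,|D\cap q_\ell|$.
>    - Set $\ell=\max(0,\ell-3)$.
> 3. Output the average of the $X_i$.

**Other Aggregates:** A COUNT with a conjunctive selection condition is COUNT(\*) over the corresponding subtree, so Theorem 3.1 applies. For a general $f$, we instead find $\tau$ by binary search over the levels, as in [6]. This reproduces an ordinary drill down with at most $\lceil\log_2(m+1)\rceil+1$ queries.

To treat both cases together, put $\gamma=1$ for COUNT(\*) and $\gamma=\log_2(m+1)$ otherwise. If $G\ge4m+16$, then $G/2$ queries always suffice for a fixed number $b=\Omega(G/\gamma)$ of drill downs. Each is unbiased given the earlier ones and has variance at most $2\sigma^2(D)$. We call them a *batch*.

## 4 RESAMPLE-ESTIMATOR

In this section $D_1\supseteq D_2\supseteq\cdots$. We write $Q_t=Q(D_t)$, $Q=Q_1$ and $\sigma^2=\sigma^2(D_1)$.

### 4.1 Problem of Uniform Reissuing

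After $T$ rounds we can hold $bT$ drill downs, but only $G$ of them can be updated in one round. Averaging a uniformly chosen set of $G$ updates brings the variance back to order $\sigma^2/G$. As Example 2 shows, nearly all those queries may go to drill downs that contribute nothing.

### 4.2 Key Ideas of RESAMPLE-ESTIMATOR

**Reissuing by Contribution:** Consider a *pool* of $M$ stored drill downs. Suppose drill down $i$ ended at node $v_i$, on level $\lambda_i$, with output $X_i$. For later rounds $t$, define
$$X_i(t)=N_{\lambda_i}Q(D_t\cap v_i),\qquad W=\frac1M\sum_iX_i,\qquad Z_t=\frac1M\sum_iX_i(t).$$
Deletions cannot make $v_i$ overflow, so one query reveals $X_i(t)$. The quantity $Z_t$ is the estimate we would get by updating the entire pool.

A *draw* is an index $i$ chosen with probability $X_i/(MW)$. Its *reading* in round $t$ is $y(t)=X_i(t)/X_i$. Readings lie in $[0,1]$, do not increase with $t$, and satisfy
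$$W\cdot E[y(t)\mid\text{pool}]=Z_t. \tag{3}$$
If $W=0$, then $Z_t=0$ and we output 0. Since readings are bounded, skew affects the error essentially only through the pool. In the one-step setting of [1], this already gives the following.

**Theorem 4.1.** *Let the pool consist of $M$ independent ordinary drill downs over $D_1$. Let $D_2$ be obtained by removing a uniformly random set of $\delta n$ of the $n$ tuples. Then $W$ times the average reading of $G$ independent draws is unbiased for $Q_2$. It uses $G$ queries, and its MSE is at most*
$$(1-\delta)\left[\frac{G+\delta}{M}\cdot\frac{s_S^2}{c_S}+\delta Q^2\left(\frac1M+\frac1G\right)\right].$$

*Proof.* Unbiasedness follows from (3) and $E[Z_2\mid D_2]=Q_2$. The MSE is $E(Z_2-Q_2)^2$ plus the expected variance due to the draws.

Each tuple survives with probability $1-\delta$, so
$$EX_i(2)^2\le E[X_iX_i(2)]=(1-\delta)(\sigma^2+Q^2).$$
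Also $EQ_2^2\ge(1-\delta)^2Q^2$. Given $D_2$, the $X_i(2)$ are independent with mean $Q_2$. Hence $E(Z_2-Q_2)^2\le(1-\delta)(\sigma^2+\delta Q^2)/M$.

Given the pool and $D_2$, a reading has mean $z=Z_2/W$ and variance at most $z(1-z)$. Given only the pool, $Ez=1-\delta$. By concavity, the draws contribute at most
$$\frac{\delta(1-\delta)}{G}\,EW^2=\frac{\delta(1-\delta)}{G}\left(Q^2+\frac{\sigma^2}{M}\right).$$
Add the two parts and substitute $\sigma^2=Gs_S^2/c_S$. ∎

The coefficient of $s_S^2$ is at most that of (1) once $M\ge(G+1)/(2-2\delta)$, and it tends to zero as the pool grows.

**Reissuing at Several Lags:** Building a large pool takes many rounds, and deletions accumulate meanwhile. We therefore express the current value through a long average and recent differences. Put $\bar Z_j=2^{-j}\sum_{0\le x<2^j}Z_{T-x}$. Telescoping from $\bar Z_0=Z_T$ to $\bar Z_J$ gives
$$Z_T=2^{-J}\sum_{0\le x<2^J}Z_{T-x}+\sum_{j=0}^{J-1}2^{-j-1}\sum_{0\le x<2^j}\big(Z_{T-x}-Z_{T-x-2^j}\big). \tag{4}$$
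A difference over $2^j$ rounds is affected by $2^j$ rounds of deletions, but (4) averages $2^j$ such differences. Each scale can thus be served by the same number of queries per round.

### 4.3 Algorithm RESAMPLE-ESTIMATOR

> **Algorithm 2: RESAMPLE-ESTIMATOR**
> 1. In every round, create and store a batch of $b$ drill downs. In round 1, output its average.
> 2. At the end of each round $P=2^J$, for $J=0,1,\dots$, start a *tracker*.
>    - Its pool consists of the $M=bP$ drill downs created so far.
>    - Put $g=\lfloor G/(4J+4)\rfloor$. For each $j=0,\dots,J$, form a panel of $2^j$ groups with $g$ draws each. All draws are independent.
>    - In each round $P<t<4P$ and for each $j$, read group $t\bmod2^j$ of panel $j$. Call its average reading $\bar y_j(t)$.
> 3. In round $T\ge2$, use the tracker with $2P\le T<4P$ and output
> $$\tilde Q_T=W\Big[2^{-J}\sum_{0\le x<2^J}\bar y_J(T-x)+\sum_{j=0}^{J-1}2^{-j-1}\sum_{0\le x<2^j}\big(\bar y_j(T-x)-\bar y_j(T-x-2^j)\big)\Big].$$

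**Theorem 4.2 (Main theorem).** *Let $D_1\supseteq D_2\supseteq\cdots$ be any sequence with $Q_{t-1}-Q_t\le\delta Q$ for all $t$. Let $T\ge2$ and $G\ge\max(4m+16,\,4\log_2T)$. Then RESAMPLE-ESTIMATOR issues at most $G$ queries in every round, $E\tilde Q_T=Q_T$, and*
$$\operatorname{Var}\tilde Q_T\le\frac{24\sigma^2}{bT}+\delta Q^2\left(\frac{48}{b}+\frac{J+16}{4g}\right)=O\!\left(\frac{\gamma\,s_S^2}{c_S\,T}+\frac{\delta Q^2(\gamma+\log^2T)}{G}\right).$$
*The same bound holds for the MSE if instead each round removes at most $\delta|D_1|$ uniformly random tuples.*

*Proof.* **Cost.** A batch uses at most $G/2$ queries. At most two trackers are active in any round, and each uses at most $G/4$.

**The pool.** Let drill down $i$ be created in round $u\le P$, and let $u\le t\le T$. Given the earlier drill downs, its final level is a stopping time. So $X_i(t)$ has conditional mean $Q_t$, and different drill downs are uncorrelated. By §3.3 and Lemma 2.1,
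$$EX_i(t)^2\le EX_i^2\le2\sigma^2(D_u)+Q_u^2\le2\sigma^2+2Q^2-Q_u^2.$$
It follows that
$$\operatorname{Var}X_i(t)\le2\sigma^2+2(Q^2-Q_T^2)\le V:=2\sigma^2+4Q(Q-Q_T).$$
Since $X_i=X_i(u)$, the variances of $W$ and of each $Z_t$ with $P\le t\le T$ are at most $V/M$. Also $EZ_t=Q_t$ and $EW\le Q$.

Write the mean of a product as the product of the means plus the covariance, and bound the covariance by the Cauchy–Schwarz inequality. For $P\le t'\le t\le T$ this gives
$$E[W(Z_{t'}-Z_t)]\le Q(Q_{t'}-Q_t)+\frac{2V}{M},\qquad E[W(W-Z_t)]\le Q(Q-Q_t)+\frac{2V}{M}. \tag{5}$$

**The tracker.** The output uses only rounds from $T-P+1>P$ onward, so all its readings exist. By (3) and (4), $E[\tilde Q_T\mid\text{pool}]=Z_T$. This proves unbiasedness.

Given the pool, terms with different indices $(j,x)$ use different groups and are independent. The two readings in a difference come from the same group. For one draw and $t'\le t$, both $y(t')-y(t)$ and $1-y(t)$ lie in $[0,1]$, so their variances are at most their means. Therefore
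$$\operatorname{Var}(\tilde Q_T\mid\text{pool})\le\sum_{x<2^J}\frac{W(W-Z_{T-x})}{4^Jg}+\sum_{j<J}\sum_{x<2^j}\frac{W(Z_{T-x-2^j}-Z_{T-x})}{4^{j+1}g}.$$

Take expectations using (5). The aggregate falls by at most $2^j\delta Q$ in $2^j$ rounds, and $Q-Q_T\le T\delta Q\le4\cdot2^J\delta Q$. The expected conditional variance is thus at most
$$\frac{\delta Q^2}{g}\Big(4+\frac J4\Big)+\frac{2V}{Mg}\Big(2^{-J}+\sum_{j<J}2^{-j-2}\Big)\le\frac{(J+16)\,\delta Q^2}{4g}+\frac{2V}{M}.$$

**The total.** Add $\operatorname{Var}Z_T\le V/M$. Since $M>bT/4$ and $V\le2\sigma^2+4T\delta Q^2$,
$$\frac{3V}{M}\le\frac{24\sigma^2}{bT}+\frac{48\,\delta Q^2}{b},$$
which proves the explicit bound. The asymptotic form follows from $b=\Omega(G/\gamma)$, $J+1\le\log_2T$ and $g\ge G/(8J+8)$.

For random deletions, condition on the sequence. The bounds obtained from (5) are affine in the decrements $Q_{t-1}-Q_t$, with nonnegative coefficients. Each decrement has expectation at most $\delta Q$, so averaging gives the same result. ∎

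## 5 Limits of Aggregate Tracking

This section proves lower bounds for COUNT(\*). Algorithms may be biased and adaptive, may issue any conjunctive queries, and may know all parameters.

Given $n$, $\kappa$ and $\delta$, call a sequence *admissible* if $|D_t|\le2n$ for all $t$, $\sigma^2(D_1)\le\kappa n^2$, and at most $\delta n$ tuples change per round. We take $n=kN$, with $N$ sufficiently large in terms of the other parameters. All implied constants are absolute.

### 5.1 Two Sources of Error

**Hidden Clusters:** Fix an integer $w\ge1$ with $1/G\le\kappa\le Gw$, and put
$$\varepsilon=\frac14\sqrt{\frac{\kappa}{Gw}}\le\frac{\min(1,\kappa)}4,\qquad\beta=\lceil4Gw\varepsilon\rceil,\qquad R=\left\lfloor\frac{\varepsilon(N-k-1)}{\beta}\right\rfloor.$$
Use the domains $[N]\times[\beta+1]\times[k]$, omitting the last attribute if $k=1$. A *cell* is a value $v$ of $A_1$. A *light* cell holds the $k$ tuples $(v,1,\cdot)$, and a *heavy* cell holds all $k(\beta+1)$ possible tuples.

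Designate $k+1$ cells as *decoys*. They are always heavy, and their tuples outrank all others. For a set $S$ of non-decoy cells, let $D^S$ be the database whose heavy cells are $S$ and the decoys, all other cells being light.

A query that leaves $A_1$ free matches at least $k+1$ decoy tuples, so its answer does not depend on $S$. Any other query names one cell, and its answer depends only on that cell.

A drill down outputs $n$ in a light cell and $(\beta+1)n$ in a heavy one. For $|S|\le R$ and large $N$, we therefore have $|D^S|\le2n$ and
$$\sigma^2(D^S)\le(\varepsilon\beta+o(1))\,n^2\le(4Gw\varepsilon^2+\varepsilon+o(1))\,n^2\le\kappa n^2.$$

Now let $S$ be uniformly random of size $R$. Since $\varepsilon/\beta\le1/(4Gw)$, any $Gw$ cells chosen independently of $S$ all miss $S$ with probability at least $3/4$.

**Lemma 5.1.** *Run an algorithm with the same random choices on two sequences, one ending in $D^\emptyset$ and the other in $D^S$. If the transcripts agree with probability at least $3/4$, then for some $S$ the final MSE on one of the sequences is at least $\kappa n^2/(100\,Gw)$.*

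*Proof.* The final sizes differ by $Rk\beta=(1-o(1))\varepsilon n$. When the outputs agree, the two squared errors sum to at least $(Rk\beta)^2/2$. So one of the two MSEs, averaged over $S$, is at least $(\frac3{16}-o(1))\varepsilon^2n^2=(\frac3{256}-o(1))\kappa n^2/(Gw)$. ∎

**Hidden Deletion Times:** Now consider $N$ items, all alive in round 1. In each later round $t$, a uniformly random set of $d_t$ live items dies, where the numbers $d_t$ are unknown. A *probe* reveals whether a chosen item is currently alive.

**Lemma 5.2.** *Let $2\le T\le1/\delta$ and $\delta G'T\ge1$, and let $N$ be large in terms of $\delta$, $G'$ and $T$. Suppose an algorithm makes at most $G'$ probes per round that are answered "alive". Then there are numbers $d_t\le\delta N$ and a round in $(T/2,T]$ in which its estimate of the number of live items has MSE $\Omega(\delta N^2\log^2T/G')$.*

*Proof.* Put
$$\mu=\frac\delta4,\qquad\alpha=\frac1{16}\sqrt{\frac{\delta}{G'}},\qquad h=\left\lceil\frac\alpha\mu\right\rceil\le\sqrt T.$$
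Say that round $i$ has *hazard* $x$ if each live item dies in it independently with probability $1-e^{-x}$. Under the law $\mathbb P_0$, every round $i\ge2$ has hazard $\mu$. For an integer $\theta\in(T/2,T]$, the law $\mathbb P_\theta$ adds $\alpha/(\theta-i+h)\le\mu$ to the hazard of each round $2\le i\le\theta$. We first find a $\theta$ for which the algorithm cannot tell these laws apart by round $\theta$.

We may assume that no probe has an answer already known to the algorithm. Consider a probe in round $t\le\theta$ of an item last known to be alive in round $t-L$. Given the transcript so far, the item is alive with probability $e^{-\mu L}$ under $\mathbb P_0$ and $e^{-\mu L-a_\theta}$ under $\mathbb P_\theta$, where
$$0\le a_\theta\le\alpha\sum_{y=1}^{L}\frac1{\theta-t+y}.$$
These are the probabilities that Poisson variables of means $\mu L$ and $\mu L+a_\theta$ vanish. By data processing, the Kullback–Leibler divergence between the two answers is at most
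$$a_\theta-\mu L\ln\Big(1+\frac{a_\theta}{\mu L}\Big)\le\frac{a_\theta^2}{2\mu L}.$$
By Minkowski's inequality and $\sum_{x\ge0}(x+y)^{-2}\le2/y$,
$$\sum_{\theta\ge t}a_\theta^2\le\alpha^2\Big(\sum_{y=1}^L\sqrt{2/y}\Big)^2\le8\alpha^2L.$$
Summed over all $\theta$, one probe therefore contributes divergence at most $4\alpha^2/\mu=1/(16G')$, *whatever its lag $L$*.

Under $\mathbb P_0$, each probe is answered "alive" with conditional probability at least $e^{-\mu T}>1/2$. The expected number of probes is thus at most $2G'T$. Let $K_\theta$ be the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$ of the transcripts through round $\theta$. The chain rule gives $\sum_\theta K_\theta\le T/8$, so some $\theta$ has $K_\theta\le1/4$. By Pinsker's inequality, the total variation distance of these transcripts is below $0.36$.

For this $\theta$ we have $\theta-1\ge T/3$, so the total added hazard is
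$$u=\alpha\sum_{x=0}^{\theta-2}\frac1{x+h}\ge\alpha\ln\Big(1+\frac{\sqrt T}3\Big)\ge\frac\alpha6\ln T.$$
Under either law the total hazard through round $\theta$ is at most $1/2$. The expected numbers of survivors in round $\theta$ therefore differ by at least $uN/2$.

Comparing the estimate with the midpoint of these two expectations is a test between the laws. Under one of them, the test errs with probability at least $0.32$, and the estimate is then at least $uN/4$ from the expectation.

With probability tending to 1 as $N$ grows, the true number is within $uN/8$ of its expectation, and no round up to $T$ has more than $\delta N$ deaths. So with probability at least $1/4$, the death counts are legal and the error is at least $uN/8$. Given the death counts, the dying sets are uniform. Hence some legal choice of counts has MSE at least $u^2N^2/256$. ∎

### 5.2 Optimality Under Deletions

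**Theorem 5.3.** *Let $2\le T\le1/\delta$, $\delta GT\ge1$ and $0\le\kappa\le GT$. For every $k$ and every algorithm, there are an admissible deletion-only sequence over at most three attributes and a round in $(T/2,T]$ in which the MSE is*
$$\Omega\!\left(\frac{\kappa n^2}{GT}+\frac{\delta n^2\log^2T}{G}\right).$$

*Proof.* It suffices to obtain each term separately.

For the second term, let $D_1=[N]\times[k]$, for which $\sigma=0$. Keep $k+1$ top-ranked decoy cells forever. Treat the other cells as items, whose death deletes all $k$ of their tuples. As in §5.1, a query reveals at most the state of one item. Lemma 5.2 applies with $G'=G$.

If $\kappa<1/G$, then $\kappa/(GT)\le\delta/G$ and we are done. Otherwise take $w=T$ in §5.1, and compare the constant sequences $D^\emptyset$ and $D^S$. The run on $D^\emptyset$ names at most $GT$ cells, independently of $S$. If they all miss $S$, the transcripts agree. Lemma 5.1 gives the first term. ∎

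Thus Theorem 4.2 is minimax optimal for COUNT(\*) in this range, up to a constant factor.

**Random Deletions:** Up to a factor $k+1$, the second term is also necessary under the uniformly random deletions of [1]. This holds for *every* sufficiently large $D_1$, even one known to the algorithm. Indeed, treat the tuples as items. A query can be simulated by probing its matches in rank order until $k+1$ live ones are found or none remain. Lemma 5.2 then applies with $G'=(k+1)G$.

### 5.3 Insertions and Fixed Schedules

RESAMPLE-ESTIMATOR relies on the absence of insertions, and it uses past answers to decide what to reissue. We now show that both features are needed.

Call an algorithm *oblivious* if in each round it uses at most $G$ paths of the query tree, chosen independently of all answers. It may query every node on those paths free of charge, reuse paths in any pattern, and process the answers in any way. This covers restarting, reissuing a fixed set of drill downs, and every rotation schedule fixed in advance.

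**Theorem 5.4.** *Let $w=\lceil(\kappa/(G\delta^2))^{1/3}\rceil$, and suppose $1/G\le\kappa\le Gw$ and $T>w$. Put*
$$\Psi=\frac{\kappa n^2}{Gw}=\Theta\!\left(n^2\min\Big\{\frac\kappa G,\ \Big(\frac{\kappa\delta}G\Big)^{2/3}\Big\}\right).$$
*Among admissible sequences with $\sigma^2(D_t)\le\kappa n^2$ in every round, the following hold in round $T$.*

1. *If $G\ge2m+8$, the average of the last $w$ outputs of RELAY-ESTIMATOR has MSE $O(\Psi)$ under any insertions and deletions. Some oblivious algorithm also has MSE $O(\Psi)$.*
2. *Every algorithm has MSE at least $\Psi/100$ on some insertion-only sequence.*
3. *Every oblivious algorithm has MSE at least $\Psi/100$ on some deletion-only sequence.*

*Proof.* (1) By Theorem 3.1, the variance is $O(\Psi)$. The squared bias is at most $(w-1)^2\delta^2n^2$. This is at most $2\Psi$, because $(w-1)^3<\kappa/(G\delta^2)$. The same argument applies to the oblivious algorithm that averages $G$ new ordinary drill downs from each of the last $w$ rounds.

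(2) Use §5.1 with this $w$. One sequence stays at $D^\emptyset$. The other starts at $D^\emptyset$ and makes the cells of $S$ heavy during the last $w$ rounds, at most $\lceil R/w\rceil$ of them per round. Since $\varepsilon\le\delta w/4$, it inserts at most $\varepsilon n/w+k\beta\le\delta n$ tuples per round. The cells named by the first run during those rounds are independent of $S$. If they all miss $S$, the transcripts agree, so Lemma 5.1 applies.

(3) One sequence stays at $D^S$. The other starts at $D^S$ and makes the cells of $S$ light during the last $w$ rounds, at the same pace. The paths used during those rounds pass through at most $Gw$ cells, which are independent of $S$ by obliviousness. Lemma 5.1 applies again. ∎

For example, let $\delta$ be small, $\kappa\ge\log^2(1/\delta)$, $G=\lceil\kappa/\delta^2\rceil$ and $T=\lfloor1/\delta\rfloor$. Under deletions, every oblivious algorithm has worst-case MSE $\Omega(\kappa n^2/G)$, whereas RESAMPLE-ESTIMATOR has MSE $O(\delta\kappa n^2/G)$. Under insertions, no algorithm improves on the order $\kappa n^2/G$. Liu et al. [1] single out deletions as the worst case for the cost of an update. For the attainable error, insertions are the harder case.

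## 6 Related Work

**Aggregate Estimation over Hidden Databases:** The drill-down estimator is due to Dasgupta et al. [2], who also use earlier drill downs to adjust branching probabilities. It is a relative of Knuth's estimator of tree size [3]. Static query bounds are known for crawling [4] and for estimating the size of a hidden set [5].

The closest work is [1], from which we take the model and the idea of reissuing. Its RS-ESTIMATOR divides the budget between old and new drill downs. It selects uniformly among those of the same age, and has no error bound in terms of the deletion rate. We know of no earlier matching bounds for the dynamic problem.

**Repeated Surveys:** Subsampling a first sample goes back to Neyman [7], and sampling in proportion to size to Hansen and Hurwitz [8]. Theorem 4.1 applies these ideas to drill downs. Patterson [9] and Kowalski and Wesołowski [10] study optimal linear estimators for prescribed rotation patterns under a correlation model. Such patterns are oblivious, so Theorem 5.4(3) applies to them.

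**Estimation over Slowly Changing Inputs:** Dharangutte and Musco [11] track matrix traces through damped consecutive differences. Gokhale, Khodak and Silwal [13] extend this approach to a general framework that includes Monte Carlo integration, with cost governed by the $L^2$ norms of the changes. In our problem, deleting a small fraction of the tuples can change the drill-down output by order $\sigma$ in $L^2$. With a fixed number of drill downs per round, these methods are also oblivious.

Differences at dyadic lags, with a squared logarithmic overhead, are used by Woodruff, Zhang and Zhang [12]. Identity (4) is a sliding-average form of that idea, in the spirit of multilevel Monte Carlo [14]. Our lower bounds use Le Cam's two-point method, and the exponent $2/3$ in Theorem 5.4 is the one familiar from Lipschitz regression [15].

## 7 Conclusion and Future Work

Under arbitrary deletions, the $GT$ queries of $T$ rounds are worth order $GT$ fresh drill downs for COUNT(\*), up to an additive error that does not depend on skew. We proved that this guarantee is optimal, and that it is lost under insertions or with a fixed reissuing schedule.

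Our study is theoretical, and we have not optimized the constants. Three questions remain:

1. Is the factor $\gamma=O(\log m)$ necessary for general SUM aggregates?
2. Which restrictions on insertions preserve the rate of Theorem 4.2?
3. How do the estimators perform on live databases?

## References

[1] W. Liu, S. Thirumuruganathan, N. Zhang, and G. Das. Aggregate estimation over dynamic hidden web databases. *PVLDB* 7(12):1107–1118, 2014. Theorem numbers refer to arXiv:1403.2763.

[2] A. Dasgupta, X. Jin, B. Jewell, N. Zhang, and G. Das. Unbiased estimation of size and other aggregates over hidden web databases. *SIGMOD*, 2010.

[3] D. E. Knuth. Estimating the efficiency of backtrack programs. *Math. Comp.* 29, 1975.

[4] C. Sheng, N. Zhang, Y. Tao, and X. Jin. Optimal algorithms for crawling a hidden database in the web. *PVLDB* 5, 2012.

[5] D. Ron and G. Tsur. The power of an example: Hidden set size approximation using group queries and conditional sampling. arXiv:1404.5568, 2014.

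[6] D. E. Willard. Log-logarithmic worst-case range queries are possible in space Θ(N). *Inform. Process. Lett.* 17, 1983.

[7] J. Neyman. Contribution to the theory of sampling human populations. *J. Amer. Statist. Assoc.* 33, 1938.

[8] M. H. Hansen and W. N. Hurwitz. On the theory of sampling from finite populations. *Ann. Math. Statist.* 14, 1943.

[9] H. D. Patterson. Sampling on successive occasions with partial replacement of units. *J. Roy. Statist. Soc. B* 12, 1950.

[10] J. Kowalski and J. Wesołowski. Exploring recursion for optimal estimators under cascade rotation. arXiv:1412.0995, 2014.

[11] P. Dharangutte and C. Musco. Dynamic trace estimation. *NeurIPS*, 2021.

[12] D. P. Woodruff, F. Zhang, and Q. Zhang. Optimal query complexities for dynamic trace estimation. *NeurIPS*, 2022.

[13] P. Gokhale, M. Khodak, and S. Silwal. Dynamic estimation of slowly varying sequences. arXiv:2606.23655, 2026.

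[14] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 2008.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
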